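# WHICH UNKNOWN RATES CAN BE ESTIMATED? A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real-valued estimator has a continuous limit law and that its convergence rate is known only to lie in a given class. Dong, Otsu and Taylor (2024) developed subsampling inference for the class $n^{\beta_1}(\log n)^{\beta_2}$. We determine all classes of slowly oscillating rates for which the rate and the sampling distribution of every such estimator can be consistently estimated from a random sample. The answer is a deterministic condition that we call predictability. When it holds, one subsampling procedure yields confidence intervals with pointwise asymptotically exact coverage. When it fails, there is an estimator whose rate and sampling distribution no method can estimate throughout the class. The polynomially bounded logarithmico-exponential rates form a predictable class, and we give a closed-form rate estimator for them. The regularly varying rates do not, and the union of two predictable classes need not be predictable.

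## 1. Introduction

A confidence interval based on a limit theorem needs the shape of the limit law and the factor that scales this law to the sample at hand. Subsampling (Politis and Romano, 1994) recovers the shape with almost no knowledge of the model. The scale is harder to obtain. Subsamples show how an estimator behaves at sizes well below $n$, while the scale is needed at $n$ itself.

To fix ideas, let $T_n$ be an estimator of a real parameter $\theta$ with

$$\tau_n(T_n-\theta)\xrightarrow{d}L, \tag{1}$$

where neither $\tau_n$ nor the law of $L$ is known. Bertail, Politis and Romano (1999) estimated $\tau_n$ when it is a power of $n$; see Nagy, Wendler and Jentsch (2026) for a recent refinement. Dong, Otsu and Taylor (2024), henceforth DOT, enlarged the admissible family to

$$\tau_n=n^{\beta_1}(\log n)^{\beta_2}. \tag{2}$$

This paper settles how far the family can be enlarged. We consider all slowly oscillating rates, meaning that $\tau_m/\tau_n\to1$ whenever $m/n\to1$, and we assume that $L$ has a continuous distribution function. We give a condition on a class of such rates that is sufficient for estimating the rate and the sampling distribution by subsampling. The condition is also necessary for any method that is to apply to every statistic.

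The condition holds for classes much larger than (2). For example, a single procedure handles all polynomially bounded rates built from powers, logarithms and exponentials, with arbitrary real constants and with or without a sinusoidal factor in $\log n$. We also select the subsample size from the data. This closes a gap in DOT's distributional result when $\beta_1=0$.

Section 2 contains the main result, and Section 3 applies it to specific classes. We first describe two settings in which (2) is too narrow and then discuss related work.

1.1. **Estimation with measurement error.** Deconvolution estimators converge at polynomial or logarithmic rates, depending on the smoothness of unobserved densities (Schennach, 2004). When both the target and the error are supersmooth, rates with a factor $\exp\{c(\log n)^\gamma\}$, $0<\gamma<1$, also arise (Butucea and Tsybakov, 2008). Such a factor grows faster than every power of $\log n$ and more slowly than every power of $n$, so it lies outside (2). Corollary 2 treats all these regimes with one formula, provided that the estimator has a continuous limit law at the rate in question.

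1.2. **Rates determined by tails.** For the intercept of a binary choice model, the rate depends on the tails of the regressor and the error (Khan and Tamer, 2010). There is usually no reason to confine tails to a parametric family.

The sample minimum shows how varied tail-driven rates can be. Let $\theta$ be the lower endpoint of a distribution $F$, and let $F^{-1}(u)-\theta$ be regularly varying at zero with index $\beta>0$. Then (1) holds with $1/\tau_n=F^{-1}(1/n)-\theta$, and $L$ is the $\beta$-th power of a standard exponential variable. The rate is $n^\beta$ times an arbitrary slowly varying factor.

1.3. **Related work.** Bertail, Haefke, Politis and White (2004) study subsampling for statistics that diverge at unknown rates. McElroy and Politis (2007) estimate the exponent of a rate while treating a slowly varying factor as a nuisance; this does not estimate $\tau_n$ itself. For the mean of a long-memory series, Hall, Jing and Lahiri (1998) and Zhang, Ho, Wendler and Wu (2013) combine several block sizes under restrictions on the slowly varying factor. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) avoids rate estimation by sample splitting, but its rescaled width remains random in the limit. None of these papers characterizes the classes of rates that can be estimated.

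Our condition belongs to a line of structural criteria for consistent estimation and testing (Le Cam and Schwartz, 1960; Dembo and Peres, 1994) and for prediction with finitely many errors (Wu and Santhanam, 2020). From that literature we borrow the idea of decomposing a model into countably many parts. Those criteria concern families of probability measures, whereas ours involves only the rate sequences.

## 2. Main result

We call a positive sequence $\tau=(\tau_m)_{m\ge1}$ a *rate* if $\tau_m\to\infty$ and $\tau_m/\tau_l\to1$ whenever $l\to\infty$ and $m/l\to1$. Every regularly varying sequence that tends to infinity is a rate. For a real sequence $f$, write

$$\|f\|_M=\max_{m\le M}|f_m|,\qquad \|f\|=\sup_m|f_m|,\qquad w_r(f)=\sup\{|f_m-f_l|:\ l\le m\le(1+1/r)l\}.$$

The second requirement on a rate is equivalent to $w_r(\log\tau)\to0$ as $r\to\infty$, because $l<m\le(1+1/r)l$ forces $l\ge r$.

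Two rates are *equivalent* if their ratio has a finite positive limit. Relation (1) determines $\tau$ only up to equivalence. We therefore use the word *class* for a nonempty set of rates that is closed under equivalence. The class *generated* by a set of rates is its closure under equivalence.

**Definition.** *A class $\mathcal T$ is predictable if, for every $\epsilon>0$, there are sets $\mathcal A_1,\mathcal A_2,\ldots$ with union $\mathcal T$ and positive numbers $\delta_1,\delta_2,\ldots$ with the following property. For every $\tau\in\mathcal T$ and all integers $j\ge1$ and $k\ge2$, there is $n_0$ such that, for all $n\ge n_0$ and all $\tau'\in\mathcal A_j$,*

$$\|\log\tau'-\log\tau\|_{n/k}\le\delta_j\quad\Longrightarrow\quad|\log\tau'_n-\log\tau_n|\le\epsilon. \tag{3}$$

In words, a member of $\mathcal A_j$ that has tracked the true rate up to a fixed fraction of $n$ must still be close to it at $n$. The true rate $\tau$ need not belong to $\mathcal A_j$. Every subclass of a predictable class is predictable.

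We now construct the rate estimator. Measure the spread of a distribution function $F$ by

$$s(F)=\int_{1/2}^{3/4}F^{-1}(t)\,dt-\int_{1/4}^{1/2}F^{-1}(t)\,dt.$$

Let $F_m$ be the distribution function of $T_m=T_m(X_1,\ldots,X_m)$. Its subsampling estimate is

$$\hat F_m(x)=\frac1{n-m+1}\sum_{i=1}^{n-m+1}\mathbb I\{T_m(X_i,\ldots,X_{i+m-1})\le x\}.$$

Put $\sigma_m=s(F_m)+e^{-m}$ and $\hat\sigma_m=s(\hat F_m)+e^{-m}$. The term $e^{-m}$ serves only to keep these quantities positive. We use the subsample sizes

$$G_n=\{\lceil ne^{-\sqrt i}\rceil:\ 1\le i\le\lceil(\log n)^2\rceil\}.$$

For a predictable class $\mathcal T$, the estimator $\hat\tau_n$ is obtained in two steps.

*Step 1.* For each integer $p\ge1$, fix sets $\mathcal A_j$ and numbers $\delta_j$ as in the definition with $\epsilon=1/p$. After splitting each set into countably many parts and relabeling, we may assume that each $\mathcal A_j$ is nonempty and that, for some integer $r_j$,

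$$w_{r_j}(\log\tau')\le\delta_j/4\quad\text{for all }\tau'\in\mathcal A_j. \tag{4}$$

Accept a pair $(j,k)$ with $k\ge2$ if some $\tau'\in\mathcal A_j$ satisfies

$$|\log(\tau'_m\hat\sigma_m)|<\delta_j/4\quad\text{for all }m\in G_n\text{ with }m\le n/k. \tag{5}$$

Pairs with $k>n$ are always accepted. Choose an accepted pair with the smallest $j+k$, breaking ties by $j$. Take a corresponding $\tau'$ and set $\hat\tau_n^{(p)}=\tau'_n$. To make this choice measurable, take the first such $\tau'$ in a fixed countable subset of $\mathcal A_j$ that is dense under coordinatewise convergence. One exists because (5) consists of finitely many strict inequalities.

*Step 2.* Let $\hat p$ be the largest $p\le n$ for which the intervals

$$[\log\hat\tau_n^{(i)}-1/i,\ \log\hat\tau_n^{(i)}+1/i],\qquad i=1,\ldots,p,$$

have a common point. Set $\hat\tau_n=\hat\tau_n^{(\hat p)}$.

Step 1 adapts identification by enumeration (Gold, 1967), and Step 2 is the comparison device of Lepski (1990). Our conditions are as follows.

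**Assumption.**

- **(i):** *$\{X_l\}$ is strictly stationary, with strong mixing coefficients $a(l)=o((\log l)^{-2})$.*
- **(ii):** *$\tau_n(T_n-\theta)\xrightarrow{d}L$ for some $\tau\in\mathcal T$.*
- **(iii):** *The distribution function $K$ of $L$ is continuous.*

Assumption (i) includes the random samples considered by DOT. Assumption (ii) replaces (2) by a general class. Assumption (iii) drops their requirement that $K$ be strictly increasing between the endpoints of its support. Continuity makes $K^{-1}$ strictly increasing, so $s(K)>0$. We multiply $\tau$ by a constant so that $s(K)=1$, and keep this normalization throughout.

**Theorem 1.**

*(a) If $\mathcal T$ is predictable, then under Assumptions (i)–(iii),*

$$\hat\tau_n/\tau_n\xrightarrow{p}1.$$

*(b) There are a statistic $T_n^*$, a lognormal distribution function $K^*$ with $s(K^*)=1$, and distributions $P_\tau$ indexed by the rates, with the following properties. Under random sampling from $P_\tau$, we have $\tau_nT_n^*\xrightarrow{d}K^*$. If a class $\mathcal T$ is not predictable, then no estimator $\bar\tau_n$ satisfies $\bar\tau_n/\tau_n\xrightarrow{p}1$ under $P_\tau$ for every $\tau\in\mathcal T$.*

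Theorem 1 of DOT estimates the exponents in (2) with errors $o_p(1/\log n)$ and $o_p(1/\log\log n)$, which makes the ratio of the plug-in rate to the true rate tend to one. Part (a) extends this conclusion to every predictable class, with an estimator that depends only on $\mathcal T$ and the subsample spreads. Part (b) shows that no other class is possible. It applies to all estimators, including those that know the model, the value $\theta=0$ and the limit law.

For inference, the subsample size $b$ should satisfy $\tau_b/\tau_n\to0$. This does not follow from the conditions $b\to\infty$ and $b/n\to0$ imposed by DOT. For example, take $\tau_n=(\log n)^{\beta_2}$ with $\beta_2>0$ and $b=\lfloor\sqrt n\rfloor$. Then $\tau_b(T_n-\theta)\xrightarrow{d}2^{-\beta_2}L$, so centering at $T_n$ shifts the subsampling distribution by a random amount that does not vanish. In particular, display (2) in the proof of their Theorem 2 fails in this case.

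We therefore let $\hat b$ be the smallest maximizer of $\min\{b,\hat\tau_n\hat\sigma_b\}$ over the powers of two in $[1,\sqrt n]$. We estimate $H_n(x)=P(T_n-\theta\le x)$ by

$$\hat H_n(x)=\hat F_{\hat b}(T_n+\hat\tau_n\hat\sigma_{\hat b}\,x).$$

For $0<t_1<t_2<1$, the resulting interval and its oracle counterpart are

$$\hat C_n=[T_n-\hat H_n^{-1}(t_2),\ T_n-\hat H_n^{-1}(t_1)],\qquad C_n^{o}=\Big[T_n-\frac{K^{-1}(t_2)}{\tau_n},\ T_n-\frac{K^{-1}(t_1)}{\tau_n}\Big].$$

**Theorem 2.**

*(a) Let Assumptions (i)–(iii) hold, and let $\hat\tau_n>0$ be any estimator with $\hat\tau_n/\tau_n\xrightarrow{p}1$, such as that of Theorem 1(a) when $\mathcal T$ is predictable. Then*

$$\sup_x|\hat H_n(x)-H_n(x)|\xrightarrow{p}0,\qquad P(\theta\in\hat C_n)\to t_2-t_1.$$

*If $K^{-1}$ is continuous at $t_1$ and $t_2$, the endpoints of $\hat C_n$ and $C_n^o$ differ by $o_p(1/\tau_n)$.*

*(b) Suppose that $\mathcal T$ is not predictable, and consider the statistic and model of Theorem 1(b). No data-based distribution function $\bar H_n$ satisfies $\sup_x|\bar H_n(x)-H_n(x)|\xrightarrow{p}0$ under every $P_\tau$, $\tau\in\mathcal T$. No data-based interval has a length whose ratio to that of $C_n^o$ tends to one in probability under every $P_\tau$, $\tau\in\mathcal T$.*

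Thus the sampling distribution of every statistic satisfying Assumptions (i)–(iii) can be consistently estimated if and only if $\mathcal T$ is predictable. Whenever any method achieves this, subsampling does.

All these limits are pointwise in the distribution of the data, as in DOT. The negative statements concern what can be guaranteed from knowledge of $\mathcal T$ alone. They do not preclude studentizing a particular statistic, or constructing valid intervals whose length differs from the oracle's.

## 3. Applications

The first application shows that any known bound on the decay of the curvature of $\log\tau_n$, viewed as a function of $\log n$, is sufficient. The decay may be arbitrarily slow.

**Corollary 1.** *Fix a positive nonincreasing function $\omega$ with $\omega(t)\to0$, and a countable set $\mathcal C$ of rates. Consider all rates that, for large $n$, have the form*

$$\log\tau_n=\psi(\log n)+\sum_{i=1}^N c_i\cos(\lambda_i\log n+\vartheta_i), \tag{6}$$

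*where $\psi$ is twice continuously differentiable with $\psi'(t)=O(1)$ and $\psi''(t)=O(\omega(t))$, and where $N\ge0$ and the real constants are arbitrary. The class generated by these rates together with $\mathcal C$ is predictable.*

One may take $\mathcal C$ to be the set of all rates computable by an algorithm. The cosine terms allow rates that are not regularly varying. By the smooth variation theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.8.2), every regularly varying rate is equivalent to $\exp\{\psi(\log n)\}$ for a smooth $\psi$ with $\psi'$ convergent and $\psi''\to0$. Each such rate is therefore covered for some $\omega$.

The estimator of Section 2 is designed for generality and is not meant for routine computation. A closed form is available for a class that is still much larger than (2).

**Corollary 2.** *Let Assumptions (i)–(iii) hold with a rate equivalent to $\exp\{\psi(\log n)\}$, where $\psi$ is twice continuously differentiable for large $t$, $\psi'(t)=O(1)$ and $t\psi''(t)\to0$. Take any $k_n\to\infty$ with $\log k_n=O(\sqrt{\log n})$, for example $k_n=\log n$. Then*

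$$\hat\tau_n=\hat\sigma_{\lfloor n/k_n^2\rfloor}\big/\hat\sigma_{\lfloor n/k_n\rfloor}^{\,2}$$

*satisfies $\hat\tau_n/\tau_n\xrightarrow{p}1$, so Theorem 2(a) applies. The condition on $\psi$ holds for every logarithmico-exponential function of $n$ that tends to infinity and is bounded by a power of $n$.*

A logarithmico-exponential function is one built from the identity and real constants by finitely many arithmetic operations, exponentials and logarithms. Examples are (2), $\log\log n$, and $n^{\beta}\exp\{c(\log n)^\gamma\}(\log\log n)^{\beta'}$ with $0<\gamma<1$. The user need not know which formula applies. Extrapolation from two block sizes is due to Hall, Jing and Lahiri (1998), who used it for the variance of a long-memory sum. Here the two sizes are close enough to $n$ that one choice serves the whole class.

The last application gives an exact boundary when only the shape of the rate is restricted. For a nonempty set $B\subset(0,\infty)$, let $\mathcal M(B)$ be the class generated by the rates $\exp\{\phi(\log n)\}$, where $\phi$ is convex or concave on $[0,\infty)$ and $\lim_{t\to\infty}\phi(t)/t\in B$. These are regularly varying rates whose local exponent approaches a point of $B$ monotonically, at an unrestricted speed.

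**Corollary 3.** *$\mathcal M(B)$ is predictable if and only if every point of $B$ is isolated in $B$.*

It follows that the class of all regularly varying rates is not predictable. Hence the common bound $\omega$ in Corollary 1 cannot be replaced by the condition $\psi''\to0$.

Corollary 3 also shows that predictability is not preserved by unions. Take the parametric exponent $B_1=\{1/2\}$ and the usual nonparametric exponents $B_2=\{i/(2i+1):i=1,2,\ldots\}$. A consistent rate estimator exists for $\mathcal M(B_1)$ and another exists for $\mathcal M(B_2)$. In the model of Theorem 1(b), no estimator works for both. This is a statistical counterpart of the non-union phenomenon in inductive inference (Blum and Blum, 1975).

## Appendix A. Mathematical appendix

In this appendix we identify rates with their logarithms, so that $\mathcal T$ and $\mathcal A_j$ are sets of real sequences. A class is then closed under the addition of convergent sequences. Write

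$$g_m=-\log\sigma_m,\qquad \hat g_m=-\log\hat\sigma_m,\qquad K_m(x)=F_m(\theta+x/\tau_m),\qquad \bar a_n=\frac1n\sum_{l=1}^na(l).$$

A.1. **Preliminary lemmas.** Let Assumptions (i)–(iii) hold. Pólya's theorem gives $\|K_m-K\|_\infty\to0$. Since $a(l)$ is nonincreasing,

$$\bar a_n\le n^{-1/2}+a(\lceil\sqrt n\rceil)=o((\log n)^{-2}).$$

The functional $s$ is nonnegative, location invariant and scale equivariant. It is also continuous under weak convergence, because the quantile functions then converge almost everywhere and are uniformly bounded on $[1/4,3/4]$. Hence $\tau_ms(F_m)=s(K_m)\to1$.

Choose an integer $r$ with $w_r(\log\tau)\le1$. The sequence $m_0=r$, $m_{i+1}=m_i+\lfloor m_i/r\rfloor$ grows geometrically, and $\log\tau$ varies by at most one on each $[m_i,m_{i+1}]$. Thus $\log\tau_m=O(\log m)$ and $e^{-m}\tau_m\to0$. We conclude that

$$g_m-\log\tau_m\to0,\qquad\text{and hence}\qquad g\in\mathcal T. \tag{7}$$

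**Lemma 1.** *For each $\eta>0$ there is a constant $C$, not depending on $m$ or $n$, such that for all $m\le n/2$,*

$$P(\|\hat F_m-F_m\|_\infty>\eta)+P(|\hat g_m-g_m|>\eta)\le C(m/n+\bar a_n).$$

*Proof.* Fix a half-line, and consider the indicators that the $q=n-m+1\ge n/2$ block statistics fall in it. Their covariance at lag $h$ is at most $1/4$ in absolute value, and at most $a(h-m+1)$ if $h\ge m$. The variance of their average is therefore at most

$$\frac2q\Big(\frac m4+n\bar a_n\Big)\le\frac mn+4\bar a_n.$$

By the Glivenko–Cantelli bracketing argument, $\|\hat F_m-F_m\|_\infty\le\eta$ whenever the error is at most $\eta/2$ on each of at most $2\lceil2/\eta\rceil$ open or closed half-lines determined by $F_m$. Chebyshev's inequality now bounds the first probability.

For the second, it suffices to find $\rho>0$, independent of $m$, such that every distribution function $F$ with $\|F-F_m\|_\infty\le\rho$ satisfies

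$$|\log\{s(F)+e^{-m}\}-\log\sigma_m|\le\eta. \tag{8}$$

By continuity of $s$, choose $\rho$ so that $|\log s(\tilde F)|\le\eta/2$ whenever $\|\tilde F-K\|_\infty\le2\rho$. Choose $M$ with $\|K_m-K\|_\infty\le\rho$ for $m\ge M$. For such $m$, apply the preceding bound to $F(\theta+\cdot/\tau_m)$ and to $K_m$. This gives $|\log s(F)-\log s(F_m)|\le\eta$, which implies (8). For the finitely many $m<M$, decrease $\rho$ and use continuity of $s$ at $F_m$. ∎

**Lemma 2.** *(a) For each $\eta>0$,*

$$\lim_{k\to\infty}\limsup_{n\to\infty}P\Big(\max_{m\in G_n,\ m\le n/k}|\hat g_m-g_m|\ge\eta\Big)=0.$$

*(b) For each $r$ there is $k_0(r)\ge2$ such that, for every $n$ and every positive integer $m\le n/k_0(r)$, some $l\in G_n$ satisfies $l\le m\le(1+1/r)l$.*

*Proof.* Put $x_i=ne^{-\sqrt i}$. By Lemma 1, applied with $\eta/2$, the probability in (a) is at most a constant times

$$\sum_{i\ge(\log k)^2}e^{-\sqrt i}+\lceil(\log n)^2\rceil(n^{-1}+\bar a_n).$$

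The second term vanishes as $n\to\infty$, and the first vanishes as $k\to\infty$.

For (b), take the smallest $i$ with $x_i\le m$. Then $(\log k_0)^2\le i\le\lceil(\log n)^2\rceil$. The point $l=\lceil x_i\rceil\in G_n$ satisfies

$$l\le m<x_{i-1}\le l\,e^{\sqrt i-\sqrt{i-1}},$$

and the last factor is at most $1+1/r$ if $k_0$ is large. ∎

A.2. **Proof of Theorem 1(a).** Fix $p$. Let $(\hat j,\hat k)$ be the pair and $f\in\mathcal A_{\hat j}$ the log-rate selected in Step 1. We first show that

$$P(|f_n-g_n|>1/p)\to0. \tag{9}$$

Fix $\gamma>0$. By (7), $g\in\mathcal A_{j^*}$ for some $j^*$. By Lemma 2(a), there is $k^*$ such that, for large $n$, the sequence $g$ itself passes the test (5) for $(j^*,k^*)$ with probability at least $1-\gamma$. On this event, $\hat j+\hat k\le J:=j^*+k^*$.

Let $\delta=\min_{j\le J}\delta_j$, and choose $r\ge\max_{j\le J}r_j$ with $w_r(g)\le\delta/4$. By Lemma 2(a), there is an integer $k\ge\max\{J,k_0(r)\}$ such that, for large $n$, with probability at least $1-\gamma$,

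$$|\hat g_l-g_l|\le\delta/4\quad\text{for all }l\in G_n\text{ with }l\le n/k.$$

Suppose that both events occur. Since $\hat k\le k$, (5) gives $|f_l-g_l|\le\delta_{\hat j}/2$ at these grid points. For any $m\le n/k$, take $l$ from Lemma 2(b). Then (4) yields

$$|f_m-g_m|\le|f_m-f_l|+|f_l-g_l|+|g_l-g_m|\le\delta_{\hat j}.$$

Apply (3) with true log-rate $g$, the integer $k$, and each of the finitely many $j\le J$. Beyond a nonrandom $n_0$, it gives $|f_n-g_n|\le1/p$. The upper limit of the probability in (9) is thus at most $2\gamma$, which proves (9).

By (9), for each fixed $p$ the first $p$ intervals in Step 2 all contain $g_n$ with probability tending to one. On that event $\hat p\ge p$, once $n\ge p$. The $p$-th and $\hat p$-th intervals then intersect, so

$$|\log\hat\tau_n-g_n|\le1/\hat p+2/p\le3/p.$$

Since $p$ is arbitrary, the result follows from (7). ∎

A.3. **Proof of Theorem 1(b).** *The model.* Let $h=(h_l)_{l\ge1}$ be any real sequence, and put $h_0=0$ and $\pi_l=l^{-1/4}$. Under $P_h$, an observation is a vector $X=(Y_1,\ldots,Y_R)$ of finite random length, with $P(R\ge l)=\pi_l$. Given $R$, its coordinates are independent and

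$$Y_l\sim N(h_l-h_{l-1},\ \pi_l).$$

The distribution $P_\tau$ of the theorem is $P_h$ with $h=\log\tau$.

In a sample of size $m$, let $N_l$ be the number of observations of length at least $l$. Let $\bar Y_l$ be the mean of their $l$-th coordinates, with $\bar Y_l=0$ if $N_l=0$. Define

$$T_m^*=\kappa\exp\Big(-\sum_{l=1}^m\bar Y_l\Big).$$

Here $\kappa>0$ is chosen so that the distribution function $K^*$ of $\kappa e^Z$, $Z\sim N(0,1)$, has $s(K^*)=1$.

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_l|N_l/m-\pi_l|=O_p(m^{-1/2})$, and so

$$\max_{l\le m}|N_l/(m\pi_l)-1|=O_p(m^{-1/4}).$$

In particular, $P(N_m\ge1)\to1$. On this event and given the lengths, $\sum_{l\le m}\bar Y_l$ is normal with mean $h_m$ and variance $\sum_{l\le m}\pi_l/N_l\xrightarrow{p}1$. Hence $e^{h_m}T_m^*\xrightarrow{d}K^*$.

We need two further properties of the model. First, by Scheffé's lemma, $h\mapsto P_h^n(E)$ is continuous under coordinatewise convergence, for each $n$ and each event $E$. Second, conditioning on the lengths gives the Kullback–Leibler divergence

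$$\mathrm{KL}(P_{h+d}^n\,\|\,P_h^n)=n\sum_{l\ge1}\pi_l\frac{(d_l-d_{l-1})^2}{2\pi_l}=\frac n2\sum_{l\ge1}(d_l-d_{l-1})^2, \tag{10}$$

where $d_0=0$.

Now suppose that an estimator $\bar g_n=\log\bar\tau_n$ satisfies $\bar g_n-h_n\xrightarrow{p}0$ under $P_h$ for every $h\in\mathcal T$. We show that $\mathcal T$ is predictable. Fix $\epsilon>0$.

*Construction of the cover.* Let $c_0$ be the Banach space of null sequences with the supremum norm. For $f\in\mathcal T$, put

$$Z_N=\{z\in c_0:\ P_{f+z}^n(|\bar g_n-f_n|>\epsilon/2)\le1/2\ \text{ for all }n\ge N\}.$$

Each $Z_N$ is closed, by the continuity just noted. Their union is $c_0$, because $f+z\in\mathcal T$ and $z_n\to0$. By Baire's theorem, some $Z_N$ contains a closed ball. We may take its center $v$ to be a finitely supported rational sequence and its radius to be $3\delta$ with $\delta>0$ rational.

Every sequence $z$ with $\|z\|\le3\delta$, whether or not it tends to zero, is the coordinatewise limit of its truncations. Using continuity again, we obtain

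$$P_{f+v+z}^n(|\bar g_n-f_n|>\epsilon/2)\le1/2\quad\text{for all }n\ge N\text{ and all }z\text{ with }\|z\|\le3\delta. \tag{11}$$

For integers $N,r\ge1$, let $\mathcal A(v,\delta,N,r)$ be the set of $f\in\mathcal T$ that satisfy (11) and $w_r(f)\le\delta$. These countably many sets cover $\mathcal T$. We verify (3) for each of them, with tolerance $\delta$.

*Verification of (3).* Fix such a set $\mathcal A$, a log-rate $h\in\mathcal T$ and $k\ge2$. Choose an integer $\rho\ge r$ with $w_\rho(h)\le\delta$. Let $n\ge\max\{N,k\rho\}$, and let $f\in\mathcal A$ satisfy $\|f-h\|_{n/k}\le\delta$. The difference $D=f-h$ has $w_\rho(D)\le2\delta$.

Put $m_0=\lfloor n/k\rfloor\ge\rho$ and $m_{i+1}=m_i+\lfloor m_i/\rho\rfloor$. Then

$$m_{i+1}\le(1+1/\rho)m_i,\qquad m_{i+1}-m_i\ge\frac{m_i}{2\rho}\ge\frac{m_{i+1}}{4\rho}.$$

Define $d_m=0$ for $m\le m_0$ and $d_{m_i}=D_{m_i}-D_{m_0}$, and interpolate linearly between consecutive $m_i$. For $m_i\le m\le m_{i+1}$, the number $d_m+D_{m_0}$ lies between $D_{m_i}$ and $D_{m_{i+1}}$. Both of these are within $2\delta$ of $D_m$ and of each other. Since $\|D\|_{m_0}\le\delta$, it follows that

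$$\|d-D\|\le3\delta,\qquad |d_m-d_{m-1}|\le8\rho\delta/m\quad\text{for }m>m_0. \tag{12}$$

Let $Q_0=P_{h+v}^n$ and $Q_1=P_{h+v+d}^n$. By (10), (12) and $m_0\ge n/(2k)$,

$$\mathrm{KL}(Q_1\|Q_0)\le32\rho^2\delta^2n/m_0\le64\rho^2\delta^2k.$$

Let $E_n=\{|\bar g_n-h_n|>\epsilon/2\}$. Then $Q_0(E_n)\to0$, because $h+v$ is a fixed member of $\mathcal T$ and $v_n=0$ eventually. The data-processing inequality gives

$$Q_1(E_n)\log\{1/Q_0(E_n)\}\le\mathrm{KL}(Q_1\|Q_0)+\log2.$$

Hence $Q_1(E_n)<1/2$ for all $n$ beyond some $n_0$ that does not depend on $f$.

On the other hand, $h+v+d=f+v+(d-D)$. So (11) and (12) give $Q_1(|\bar g_n-f_n|>\epsilon/2)\le1/2$. Some sample point therefore lies in neither event. At that point $\bar g_n$ is within $\epsilon/2$ of both $f_n$ and $h_n$. Thus $|f_n-h_n|\le\epsilon$, which is (3). ∎

A.4. **Proof of Theorem 2.** (a) Let $b$ range over the powers of two in $[1,\sqrt n]$. Since $\sum_b(b/n+\bar a_n)\to0$, Lemma 1 gives

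$$\max_b\|\hat F_b-F_b\|_\infty\xrightarrow{p}0,\qquad\max_b|\hat g_b-g_b|\xrightarrow{p}0. \tag{13}$$

For each fixed $b$, we have $\hat\tau_n\hat\sigma_b\ge\hat\tau_ne^{-b}\xrightarrow{p}\infty$. The maximum defining $\hat b$ therefore diverges in probability, and so do $\hat b$ and $\hat\tau_n\hat\sigma_{\hat b}$. By (7) and (13), $\tau_{\hat b}\hat\sigma_{\hat b}\xrightarrow{p}1$, and hence $\tau_{\hat b}/\tau_n\xrightarrow{p}0$. Consequently,

$$A_n:=\tau_{\hat b}(T_n-\theta)\xrightarrow{p}0,\qquad B_n:=\tau_{\hat b}\hat\sigma_{\hat b}\hat\tau_n/\tau_n\xrightarrow{p}1.$$

Using (13) and $\|K_{\hat b}-K\|_\infty\xrightarrow{p}0$, we have, uniformly in $x$,

$$\hat H_n(x/\tau_n)=\hat F_{\hat b}\big(\theta+(A_n+B_nx)/\tau_{\hat b}\big)=K(A_n+B_nx)+o_p(1).$$

By Pólya's theorem, $\sup_x|K(A+Bx)-K(x)|\to0$ as $(A,B)\to(0,1)$. Thus

$$\Delta_n:=\sup_x|\hat H_n(x/\tau_n)-K(x)|\xrightarrow{p}0.$$

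The first claim follows because $H_n(x/\tau_n)=K_n(x)$.

Let $\xi_n(t)=\tau_n\hat H_n^{-1}(t)$. Continuity of $K$ gives $|K(\xi_n(t))-t|\le\Delta_n$. It also implies that $U_n=K(\tau_n(T_n-\theta))$ converges in law to the uniform distribution. The coverage claim follows from

$$\{t_1+\Delta_n<U_n<t_2-\Delta_n\}\subset\{\theta\in\hat C_n\}\subset\{t_1-\Delta_n\le U_n\le t_2+\Delta_n\}.$$

If $K^{-1}$ is continuous at $t$, then $K(x)=t$ has a unique solution, so $\xi_n(t)\xrightarrow{p}K^{-1}(t)$. This proves the statement on endpoints.

(b) If $\bar H_n$ were consistent, continuity of $s$ would give $\tau_ns(\bar H_n)\xrightarrow{p}s(K^*)=1$ under every $P_\tau$, $\tau\in\mathcal T$. The estimator $1/s(\bar H_n)$ would then contradict Theorem 1(b). Likewise, suppose that an interval had length $W_n$ asymptotic to that of $C_n^o$. Then $\{(K^*)^{-1}(t_2)-(K^*)^{-1}(t_1)\}/W_n$ would contradict Theorem 1(b). ∎

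A.5. **Proof of Corollary 1.** Call a set $\mathcal D$ of log-rates *stable* if there is $C\ge1$ such that, for each $k\ge2$, some sequence $\rho_n(k)\to0$ satisfies, for all large $n$,

$$|f_n-\tilde f_n|\le C\|f-\tilde f\|_{n/k}+\rho_n(k)\quad\text{for all }f,\tilde f\in\mathcal D. \tag{14}$$

We first show that countably many stable sets generate a predictable class. Let $\mathcal V$ be the countable set of eventually constant rational sequences. It is dense, in the supremum norm, among the convergent sequences. Given $\epsilon$ and a stable set $\mathcal D$, put $\delta=\epsilon/(8C)$. For $v\in\mathcal V$, let

$$\mathcal A=\{f+z:\ f\in\mathcal D,\ z\text{ convergent},\ \|z-v\|\le\delta\}.$$

As $\mathcal D$ and $v$ vary, these sets form a countable cover of the class.

Fix one such $\mathcal A$, a log-rate $h$, and $k\ge2$. Suppose first that, for some $M$, no member of $\mathcal A$ is within $\delta$ of $h$ in $\|\cdot\|_M$. Then (3) holds vacuously for $n\ge kM$.

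Otherwise, for each $n$ there is $\tilde f+\tilde z\in\mathcal A$ with $\|\tilde f+\tilde z-h\|_n\le\delta$. Let $f+z\in\mathcal A$ satisfy $\|f+z-h\|_{n/k}\le\delta$. Then $\|f-\tilde f\|_{n/k}\le4\delta$, so for large $n$,

$$|f_n+z_n-h_n|\le|f_n-\tilde f_n|+3\delta\le4C\delta+3\delta+\rho_n(k)\le\epsilon.$$

This proves (3).

Singletons are stable, which takes care of $\mathcal C$. For $N\ge1$, let $\mathcal D_N$ consist of the log-rates with $f_m=\phi(\log m)$ for $\log m\ge N$, where

$$\phi(t)=\psi(t)+\sum_{i=1}^Nc_i\cos(\lambda_it+\vartheta_i),\qquad |\phi'|\le N\ \text{ and }\ |\psi''|\le N\omega\ \text{ on }[N,\infty).$$

Every rate of the form (6) lies in some $\mathcal D_N$, after adding zero terms to the sum. It remains to show that $\mathcal D_N$ is stable.

Take two members, with functions $\phi$ and $\tilde\phi$, and put $D=\phi-\tilde\phi$. List their frequencies together as $\lambda_1,\ldots,\lambda_{2N}$. Let $u=\log k$, let $S$ be the shift $SD(t)=D(t-u)$, and define

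$$\Pi(S)=(1-S)^2\prod_{i=1}^{2N}\{1-2\cos(\lambda_iu)S+S^2\}.$$

This polynomial has degree $J=4N+2$ and constant term one. The absolute values of its coefficients sum to at most $4^{2N+1}$. The product annihilates all the cosine terms, and $(1-S)^2$ takes a second difference of $\psi-\tilde\psi$. Hence, for $t\ge N+Ju$,

$$|\Pi(S)D(t)|\le4^{2N}\cdot2Nu^2\,\omega(t-Ju).$$

Taking $t=\log n$ gives

$$|D(\log n)|\le4^{2N+1}\max_{1\le i\le J}|D(\log(n/k^i))|+o(1),$$

uniformly over pairs in $\mathcal D_N$. Since $|D'|\le2N$, replacing $n/k^i$ by its integer part adds another uniform $o(1)$ term. This proves (14). ∎

A.6. **Proof of Corollary 2.** Put $t=\log n$, $u=\log k_n$ and $m_i=\lfloor n/k_n^i\rfloor$. For $i=1,2$, we have $m_i\to\infty$ and $m_i/n\to0$. For some constant $c$, $\log\tau_m=\psi(\log m)+c+o(1)$. Lemma 1, (7) and the boundedness of $\psi'$ give

$$\hat g_{m_i}=\psi(t-iu)+c+o_p(1).$$

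Since $\log\hat\tau_n=2\hat g_{m_1}-\hat g_{m_2}$,

$$\log(\tau_n/\hat\tau_n)=\psi(t)-2\psi(t-u)+\psi(t-2u)+o_p(1)=u^2\psi''(\zeta)+o_p(1)$$

for some $\zeta\in[t-2u,t]$. Here $u^2=O(t)$ and $\zeta/t\to1$, so the right side is $o_p(1)$.

For the last claim, we use Hardy's (1910) theorem: logarithmico-exponential functions are closed under differentiation, and each has a limit in $[-\infty,\infty]$ at infinity. If $\tau$ is such a function, then so are $\psi(t)=\log\tau(e^t)$, $\psi'(t)$ and $t\psi''(t)$. The growth conditions give $\psi(t)=O(t)$, so the limit of $\psi'$ is finite. A nonzero limit of $t\psi''(t)$ would make $\psi'$ unbounded, so that limit is zero. ∎

A.7. **Proof of Corollary 3.** *Sufficiency.* Suppose that every point of $B$ is isolated, so that $B$ is countable. For $\beta\in B$, choose $\eta_\beta>0$ such that all other points of $B$ are at distance at least $2\eta_\beta$ from $\beta$. Put $\delta=\epsilon/8$.

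For $\beta\in B$, an integer $N\ge2$ and $v\in\mathcal V$, let $\mathcal A$ consist of the sequences

$$f_m=\beta\log m+\ell(\log m)+z_m$$

that satisfy the following conditions:

- $\ell$ is convex or concave on $[0,\infty)$, and $\ell(t)/t\to0$;
- its right derivative satisfies $|\ell'|\le\eta_\beta$ on $[\log N,\infty)$;
- $z$ is convergent, and $\|z-v\|\le\delta$.

These sets form a countable cover of $\mathcal M(B)$. Fix one of them, an integer $k\ge2$, and $h\in\mathcal M(B)$ with $h_m/\log m\to\beta'$. Put $m_1=\lfloor n/k\rfloor$ and $m_2=\lfloor m_1/(2k)\rfloor$. Suppose that $f\in\mathcal A$ satisfies $\|f-h\|_{n/k}\le\delta$. For large $n$,

$$|h_{m_1}-h_N-\beta\log(m_1/N)|\le\eta_\beta\log(m_1/N)+4\delta+2\|v\|.$$

If $\beta'\ne\beta$, this inequality fails for all large $n$, and (3) holds vacuously.

If $\beta'=\beta$, put $y_m=h_m-\beta\log m-v_m$. Regular variation gives $y_n-y_{m_i}\to0$ for $i=1,2$. We also have $|\ell(\log m_i)-y_{m_i}|\le2\delta$. The derivative $\ell'$ is monotone with limit zero, so it has constant sign and $|\ell'|$ is nonincreasing. Since $n/m_1\le2k\le m_1/m_2$,

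$$|\ell(\log n)-\ell(\log m_1)|\le|\ell(\log m_1)-\ell(\log m_2)|\le4\delta+o(1).$$

Therefore

$$|f_n-h_n|\le\delta+|\ell(\log n)-y_n|\le7\delta+o(1),$$

where the $o(1)$ term does not depend on $f$. This proves (3).

*Necessity.* Suppose that $\beta\in B$ is not isolated. Choose a strictly monotone sequence $\beta^{(0)},\beta^{(1)},\ldots$ in $B$ that converges to $\beta$.

Let $\mu=(\mu_1<\mu_2<\cdots)$ be a finite or infinite sequence of integers greater than $\mu_0=1$. Let $\phi_\mu$ be the continuous function with $\phi_\mu(0)=0$ and slope $\beta^{(i)}$ between $\log\mu_i$ and $\log\mu_{i+1}$. If $\mu$ has finite length $i$, set $\mu_{i+1}=\infty$. Each $\phi_\mu$ is convex or concave, with limiting slope in $B$. So $f^\mu_m=\phi_\mu(\log m)$ defines a member of $\mathcal M(B)$.

Assume that sets $\mathcal A_j$ as in the definition exist for $\epsilon=1$. We claim that there are an index $j$ and a finite $\mu$ such that every finite extension of $\mu$ has an infinite extension $\nu$ with $f^\nu\in\mathcal A_j$. If not, we could construct successively longer finite sequences, each extending the last, such that the $j$-th has no infinite extension $\nu$ with $f^\nu\in\mathcal A_j$. Their union would give a member of $\mathcal M(B)$ lying in no $\mathcal A_j$.

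Take such $j$ and $\mu$, and let $i$ be the length of $\mu$. Choose an integer $k\ge2$ with $|\beta^{(i+1)}-\beta^{(i)}|\log k>1$. For every integer $M>\mu_i$, there is an infinite $\nu$ beginning with $(\mu,M)$ such that $f^\nu\in\mathcal A_j$. By monotonicity of the slopes,

$$\|f^\nu-f^\mu\|_M=0,\qquad|f^\nu_{kM}-f^\mu_{kM}|\ge|\beta^{(i+1)}-\beta^{(i)}|\log k>1.$$

Thus (3) fails for the true log-rate $f^\mu$ at $n=kM$, for every large $M$. This contradiction shows that $\mathcal M(B)$ is not predictable. ∎
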